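# Circuit Truncation: Classifying output-sensitive projection of polytopes in terms of circuit satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when the facets of a projected polytope can be found without paying for its vertices. We show that for every rational polytope of dimension at least two and every Boolean circuit, one can cut off precisely the vertices that the circuit accepts, in such a way that the result is the projection of a polytope of polynomial size. Under a non-uniform hardness hypothesis for circuit satisfiability, this yields a classification: a face-closed class of output polytopes admits an output-polynomial projection algorithm if and only if the vertices of its members can be listed in time polynomial in their halfspace descriptions. Without any hypothesis, we show that the best exponent of the facet count in the time needed to project to $\mathbb{R}^d$ is at least $\sigma\lfloor d/2\rfloor$ and equals $(\sigma+o(1))d/2$, where $\sigma\le 1$ is the exponent of circuit satisfiability. The recursion in Equality Set Projection therefore has the optimal exponent in every dimension $d\ge2$, unless circuit satisfiability can be decided exponentially faster than by exhaustive search. Analogous results are proved for block elimination and, under a hypothesis on formulas, for verifying a projection to a tolerance.

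## 1 Introduction

Eliminating variables from a system of linear inequalities is a basic step in reachability analysis, constrained control and parametric optimisation. Geometrically, the task is to pass from the halfspaces of a polytope to the halfspaces of its projection. The projection may have few facets and an enormous number of vertices, and it is natural to hope that the vertices are then irrelevant to the cost.

Jones, Kerrigan and Maciejowski [16] made this hope the goal of their Equality Set Projection (ESP) algorithm. They achieved it for non-degenerate projections, in which each facet of the output has a pre-image of the same dimension. In the degenerate case ESP calls itself on the facets, and it may descend all the way to the vertices. Tiwary [24] later showed that no algorithm is output-polynomial on all inputs unless $\mathrm P=\mathrm{NP}$. A worst-case theorem of this kind does not say which polytopes are hard. It leaves room for fast algorithms on large classes of outputs with many vertices, and it is silent on projection to a fixed dimension.

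In this paper we show that the obstruction is present in every polytope, and that its strength is measured by the number of vertices. The basis is a construction that we call circuit truncation (Theorem 9). Given any polytope $Q$ of dimension at least two and a circuit that reads the equality set of a vertex, it builds a small polytope whose projection is $Q$ with exactly the accepted vertices cut off. If $Q$ has $N$ vertices, then an arbitrary satisfiability problem in $\lfloor\log_2 N\rfloor$ variables can be hidden in the question of whether the projection has one facet more than $Q$. There are four main consequences.

1. Under a non-uniform hypothesis on circuit satisfiability (Hypothesis C), output-polynomial projection onto a face-closed class is possible exactly when the vertices can be listed in polynomial time (Theorem 19). The corresponding dichotomy for verifying a projection is equivalent to the hypothesis (Theorem 16).
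2. Suppose instead that the coefficients of the eliminated variables are restricted, while constraints on the retained variables alone are arbitrary. Under Hypothesis C, output-polynomial projection is possible exactly when block elimination can be carried out in polynomial time (Theorem 21).
3. Unconditionally, the optimal exponents for projecting to $d$ dimensions and for eliminating $k$ variables are determined asymptotically by the exponent of circuit satisfiability. Output-sensitive projection is fixed-parameter tractable in $d$, or in $k$, if and only if $\mathrm{FPT}=\mathrm{W[P]}$ (Theorem 22).
4. Under the analogous hypothesis for formulas, verification to a tolerance has polynomial-size circuits exactly when polynomially many vertices approximate the polytope (Theorem 23).

### 1.1 Related Work

The classical methods are Fourier elimination, block elimination and vertex enumeration; see the review in [16]. The variant of Ponce et al. [21] eliminates $k$ variables by inspecting all sets of $k+1$ constraints. Output-polynomial methods for non-degenerate projections appear in [3, 16, 24].

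The closest earlier work is that of Tiwary [24]. It derives the hardness of projection from the containment theorem of Freund and Orlin [11], and shows that computing facets and vertices together is equivalent to vertex enumeration. Related worst-case results are due to Kellner [17] for containment in a projection, and to Villanueva and Houska [27] for control invariance. With the dimension as parameter, Knauer, König and Werner [18] proved that norm maximisation is W[1]-hard. In all of these results the reduction chooses the polytope, whereas here it is prescribed. Grohe's classification of constraint satisfaction problems [12] is the model for a theorem of this form.

Several ingredients are borrowed. Linear inequalities that evaluate a circuit on the vertices of a cube go back to Valiant [25]. They were combined with a small penalty parameter by Avis et al. [5] and Hrubeš [15]. We use Balas's disjunctions [6] to read equality sets, and the hashing of Valiant and Vazirani [26] to address vertices. The descent through faces in Theorem 19 is in the spirit of the reduction from enumeration to verification in [4]. To our knowledge, the exact truncation of an arbitrary polytope and the resulting classifications are new.

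Section 2 collects background material. Section 3 outlines the construction, and Sections 4 to 6 supply its parts. Section 7 derives the complexity results, Section 8 treats tolerances and Section 9 concludes. Two auxiliary constructions are deferred to the appendices.

### Notation

Polytopes are non-empty and are described by integer inequalities. A description may be redundant and need not define a full-dimensional set. Its *size* is the length of its binary encoding. The input to a projection problem is

$$P\triangleq\{(x,y)\in\mathbb R^d\times\mathbb R^k\mid Cx+Dy\le b\},$$

which has $q$ rows, size $S$ and entries of at most $\beta$ bits. Its projection onto the $x$ coordinates is $\pi_d(P)$, and $n_f$ is the number of facets of $\pi_d(P)$, taken to be one for a point. The number of vertices of a polytope $Q$ is $N(Q)$. Logarithms are to base two.

A *projection algorithm* returns the affine hull and the facet inequalities of $\pi_d(P)$. It is *output-polynomial* on a set of inputs if its running time there is polynomial in $S+n_f$. Projection and vertex enumeration algorithms must be correct on all inputs, even when they are fast only on some.

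## 2 Polytopes and Circuits

This section introduces the labels by which circuits will recognise vertices, a standard scheme for projection, and the complexity hypotheses.

### 2.1 Equality Sets of Vertices

Let $Q\triangleq\{x\in\mathbb R^d\mid Gx\le g\}$ have $m$ rows and size $L$, and let $r_i(x)\triangleq g_i-G_ix$ be the slack of row $i$. By Cramer's rule, one can compute in polynomial time an integer $\Delta\ge1$ such that every non-zero slack at a vertex lies in $[1/\Delta,\Delta]$. We call $\Delta$ a *slack bound* for the description.

**Definition 1.** *(Label) The equality set of a vertex $v$ is $\mathsf E(v)\triangleq\{i\mid r_i(v)=0\}$. Its indicator vector $z(v)\in\{0,1\}^m$ is the* label *of $v$. We also write*

$$\ell_v(x)\triangleq\sum_{i\in\mathsf E(v)}r_i(x).$$

Distinct vertices have distinct labels. Lemma 2 shows that $\ell_v$ acts as a distance from $v$.

**Lemma 2.** *The function $\ell_v$ is non-negative on $Q$, vanishes there only at $v$, and is at least $1/\Delta$ at every other vertex. Furthermore,*

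$$|r_i(x)-r_i(v)|\le\Delta^2\ell_v(x)\qquad\text{for all }x\in Q\text{ and all }i. \tag{1}$$

*Proof.* The equations indexed by $\mathsf E(v)$ determine $v$, which gives the first statement. The left side of (1) is zero at $v$ and at most $\Delta$ at the other vertices, so (1) holds at every vertex. It extends to $Q$ because the left side is convex and the right side is affine. □

### 2.2 Projection by Outer Approximation

The following operations on a projection are available through the ellipsoid method.

**Proposition 3.** *[13, Secs. 6.4 and 6.5] Let $Q=\pi_d(P)$. One can optimise a linear function over $Q$, compute $\operatorname{aff}Q$, test membership in $Q$, and find a facet inequality of $Q$ violated by a given point of $\operatorname{aff}Q\setminus Q$. Each operation takes time $q$ times a polynomial in $d$, $k$, $\beta$ and the size of the query. The equations and inequalities returned have size polynomial in $d$, $k$ and $\beta$.*

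An *escape oracle* receives a polytope $O$ with $Q\subseteq O\subseteq\operatorname{aff}Q$. It returns a point of $O\setminus Q$ whose size is polynomial in that of $O$, or reports that $O=Q$.

**Lemma 4.** *The projection can be computed in at most $n_f+1$ rounds. Each round uses the operations of Proposition 3 and one call to an escape oracle, on a polytope with at most $n_f+4d$ inequalities.*

*Proof.* Let $O$ be the intersection of $\operatorname{aff}Q$ with a bounding box. While the oracle returns a point, add to $O$ a facet inequality of $Q$ that this point violates. No facet is added twice. When $O=Q$, remove the redundant inequalities by linear programming. □

### 2.3 Circuit Satisfiability

Circuits are built from two-input NAND gates, and the size of a circuit counts its inputs and gates. A *formula* is a circuit in which each gate feeds at most one wire.

**Definition 5.** *The exponent $\sigma\in[0,1]$ is the infimum of all $c$ such that satisfiability of circuits with $n$ inputs and size $s$ can be decided in time $2^{cn}s^{O(1)}$. For $s\ge n$, $\mathrm{SAT}(n,s)$ is the least size of a circuit that decides satisfiability of all circuits with $n$ inputs and size at most $s$.*

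No bound better than $\sigma\le1$ is known. We also use a standard description of the parameterised class W[P].

**Proposition 6.** *[1], [10, Ch. 3] $\mathrm{FPT}=\mathrm{W[P]}$ if and only if satisfiability of circuits of size $s$ with at most $\kappa\lceil\log s\rceil$ inputs can be decided in time $f(\kappa)s^{O(1)}$ for some computable $f$.*

**Definition 7.** *Hypothesis C states that for every $a$ there is a $\delta>0$ such that, for all sufficiently large $n$,*

$$\mathrm{SAT}(n,s)>2^{\delta n}s^a\qquad\text{for some }s\ge n.$$

*Hypothesis F is the same statement with the instances restricted to formulas.*

**Remark 8.** *These hypotheses exclude circuits of size $2^{o(n)}s^{O(1)}$, even along a subsequence of input lengths. The uniform counterpart of Hypothesis C is $\mathrm{FPT}\ne\mathrm{W[P]}$ [1]. That of Hypothesis F follows from $\mathrm{FPT}\ne\mathrm{W[1]}$, since a $\kappa$-clique in a graph on $s$ nodes can be described by a small formula in $\kappa\lceil\log s\rceil$ variables. We need the stronger, non-uniform versions because an arbitrary class of polytopes may be sparse or undecidable.*

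*We do not use the Exponential Time Hypothesis, refutations of which were announced in 2026 (see [19]). That hypothesis concerns clauses of bounded width. As far as we know, its failure leaves the statements above open; compare [20].*

## 3 Construction Outline

Let $\Gamma$ be a circuit with $m$ inputs. A vertex $v$ of $Q$ is *accepted* if $\Gamma(z(v))=1$, and *rejected* otherwise. The central result is that a polytope of polynomial size can perform exponentially many individually programmed cuts.

**Theorem 9.** *(Circuit truncation) Given a polytope $Q\subset\mathbb R^d$ with $\dim Q\ge2$ and a circuit $\Gamma$, one can compute in polynomial time a rational $\epsilon>0$ and a polytope $P$ such that*

$$\pi_d(P)=Q^\Gamma\triangleq\{x\in Q\mid \ell_v(x)\ge\epsilon\text{ for every accepted vertex }v\}.$$

*The polytope $Q^\Gamma$ contains every rejected vertex and no accepted vertex. It has exactly one facet for each facet of $Q$ and one for each accepted vertex.*

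Three groups of constraints make up $P$.

**Label constraints** attach a vector $z\in[0,1]^m$ to an auxiliary point $\xi\in Q$. They force $z=z(v)$ when $\xi$ is a vertex $v$.

**Gate constraints** produce a number $u\in[0,1]$, which equals $\Gamma(z)$ whenever $z$ is Boolean.

**Cutting constraints** require the retained point $x$ to be displaced from $\xi$ by at least $\epsilon u$, measured by the slacks that $z$ selects.

Away from the vertices, neither $z$ nor $u$ need be correct. Their error near $v$ is, however, at most proportional to $\ell_v(\xi)$, and it enters the cutting constraints multiplied by $\epsilon$. Moving $\xi$ away from $v$ therefore costs at least as much as it gains.

Sections 4 and 5 give the details, and Section 6 chooses $\Gamma$ so as to encode a satisfiability problem.

## 4 Label and Gate Constraints

For each row $i$, we split $\xi$ into a part of weight $z_i$ on the face $r_i=0$ and a remainder in $Q$. The variables are $\xi,\xi^1,\dots,\xi^m\in\mathbb R^d$ and $z\in[0,1]^m$. The constraints are $G\xi\le g$ and, for all $i$,

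$$G\xi^i\le z_ig,\qquad G_i\xi^i=z_ig_i,\qquad G(\xi-\xi^i)\le(1-z_i)g,\qquad \Delta r_i(\xi)\ge1-z_i. \tag{2}$$

Since $Q$ is bounded, the first and third constraints say that $\xi^i\in z_iQ$ and $\xi-\xi^i\in(1-z_i)Q$. This remains true when a weight is zero.

**Lemma 10.** *If $\xi$ is a vertex $v$ of $Q$, then (2) is feasible and every solution has $z=z(v)$.*

*Proof.* The choice $z=z(v)$, $\xi^i=z_iv$ is feasible. In any solution, the last constraint forces $z_i=1$ for $i\in\mathsf E(v)$. Conversely, suppose that $z_i>0$. Then $v$ is a convex combination of points of $Q$ in which $\xi^i/z_i$ has positive weight. As $v$ is a vertex, $v=\xi^i/z_i$, and the second constraint gives $i\in\mathsf E(v)$. □

We regard $z$ as the input of $\Gamma$ and introduce a variable for each gate. A gate with input variables $u_1,u_2$ and output variable $u_0$ receives the constraints of [25]:

$$0\le u_0\le1,\qquad u_0\ge1-u_1,\qquad u_0\ge1-u_2,\qquad u_0\le2-u_1-u_2. \tag{3}$$

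**Lemma 11.** *Correct Boolean values satisfy (3). If (3) holds and $u_1,u_2$ are within $\eta_1,\eta_2$ of two Boolean values, then $u_0$ is within $\eta_1+\eta_2$ of their NAND.*

*Proof.* The first statement is immediate. If the $j$th Boolean value is zero, then $u_0\ge1-\eta_j$. If both are one, then $u_0\le\eta_1+\eta_2$. □

Let $\Lambda$ be the polytope defined by all label and gate constraints, and let $u$ be the output variable of the circuit. By Lemmas 10 and 11, for every vertex $v$ there is a point of $\Lambda$ with $\xi=v$, and every such point has $z=z(v)$ and $u=\Gamma(z(v))$.

## 5 Cutting Constraints

Let $\Delta'$ be a slack bound for $\Lambda$, and set

$$\epsilon\triangleq\frac1{(m+1)\Delta^2\Delta'}.$$

A point of $P$ consists of $x\in Q$, a point of $\Lambda$ and a vector $w\in\mathbb R^m$ such that, for all $i$,

$$w_i\le r_i(x)-r_i(\xi)+\epsilon\Delta^2(1-z_i),\qquad w_i\le\epsilon\Delta^2z_i,\qquad \sum_{j=1}^m w_j\ge\epsilon u. \tag{4}$$

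The last two constraints bound $w$, so $P$ is bounded. Its description can be written down in polynomial time.

*Proof of Theorem 9.* We first show that $\pi_d(P)\subseteq Q^\Gamma$. Fix an accepted vertex $v$. We claim that on $\Lambda$,

$$\|z-z(v)\|_1+(1-u)\le(m+1)\Delta'\,\ell_v(\xi). \tag{5}$$

Both sides are affine on $\Lambda$, so it suffices to consider a vertex of $\Lambda$. If $\xi=v$, then the left side is zero. Otherwise some $r_i(\xi)$ with $i\in\mathsf E(v)$ is non-zero. This is a slack in the description of $\Lambda$, so $\ell_v(\xi)\ge1/\Delta'$, while the left side is at most $m+1$. This proves (5).

Now add the first bound in (4) over $i\in\mathsf E(v)$ and the second over $i\notin\mathsf E(v)$. The result is

$$\epsilon u\le\ell_v(x)-\ell_v(\xi)+\epsilon\Delta^2\|z-z(v)\|_1.$$

Using $\Delta\ge1$, then (5) and the definition of $\epsilon$, we obtain

$$\ell_v(x)\ge\epsilon+\ell_v(\xi)-\epsilon\Delta^2\big(\|z-z(v)\|_1+1-u\big)\ge\epsilon.$$

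We next show that $Q^\Gamma\subseteq\pi_d(P)$. By convexity, it is enough to lift each vertex $x$ of $Q^\Gamma$.

If no cut is active at $x$, then $x$ is a vertex of $Q$, and it must be rejected. Choose a point of $\Lambda$ with $\xi=x$. Then $u=0$, and $w=0$ satisfies (4).

Otherwise $\ell_v(x)=\epsilon$ for some accepted $v$. Choose a point of $\Lambda$ with $\xi=v$, and let $w_i=r_i(x)$ for $i\in\mathsf E(v)$ and $w_i=0$ elsewhere. Then $\sum_iw_i=\epsilon=\epsilon u$. For $i\in\mathsf E(v)$, the first constraint in (4) is an equality and the second follows from $w_i\le\epsilon$. For $i\notin\mathsf E(v)$, the first follows from (1) and the second is an equality. Hence $\pi_d(P)=Q^\Gamma$.

It remains to identify the surviving vertices and the facets. Since $m\ge3$, we have $2\epsilon<1/\Delta$. By Lemma 2, every rejected vertex lies in $Q^\Gamma$, and no accepted vertex does. Lemma 2 also shows that the average of two or more distinct vertices satisfies all cuts strictly. Applying this to $Q$ and to each of its facets shows that $\dim Q^\Gamma=\dim Q$ and that every facet of $Q$ survives.

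For an accepted $v$, the segment from $v$ to the average of all vertices contains a relative interior point $x$ of $Q$ with $\ell_v(x)=\epsilon$. If $v'\ne v$, then $\ell_v+\ell_{v'}\ge1/\Delta>2\epsilon$ at every vertex, and hence on $Q$. All other cuts are therefore strict at $x$. Thus each accepted vertex contributes its own new facet. There are no further inequalities, and so no further facets. □

## 6 Hashing the Vertices

The labels of an arbitrary polytope need have no usable structure. A random affine map over $\mathbb F_2$ removes this difficulty, because its values at distinct points are uniform and pairwise independent.

**Lemma 12.** *Let $Z\subseteq\mathbb F_2^m$ be non-empty.*

1. *If $|Z|\ge2^n$ and $H:\mathbb F_2^m\to\mathbb F_2^n$ is a random affine map, then any given vector lies in $H(Z)$ with probability at least $1/2$.*
2. *[26] If $j$ is uniform in $\{2,\dots,m+1\}$ and $H':\mathbb F_2^m\to\mathbb F_2^j$ is a random affine map, then $H'$ has exactly one zero in $Z$ with probability at least $1/(8m)$.*

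*Proof.* Let $Y$ be the number of points of $Z$ that are sent to the prescribed vector, and let $\mu$ be its mean. Pairwise independence gives $\mathbb E[Y(Y-1)]\le\mu^2$. In the first case $\mu\ge1$, so $\Pr[Y>0]\ge\mu^2/(\mu^2+\mu)\ge1/2$. In the second case some value of $j$ gives $1/4\le\mu\le1/2$, and for this value $\Pr[Y=1]\ge\mu-\mu^2\ge1/8$. □

**Theorem 13.** *There is a randomised polynomial-time algorithm that takes a polytope $Q$ with $\dim Q\ge2$ and a circuit $\Phi$ with $n\le\log N(Q)$ inputs, and returns a polytope $P$ with $\pi_d(P)\subseteq Q$ such that:*

1. *if $\Phi$ is unsatisfiable, then $\pi_d(P)=Q$;*
2. *if $\Phi$ is satisfiable, then with probability at least $1/(16m)$ the projection is $Q$ with one vertex cut off by one new facet.*

*Proof.* Apply Theorem 9 to the circuit that accepts $z$ when $\Phi(H(z))=1$ and $H'(z)=0$. If $\Phi$ is unsatisfiable, then no vertex is accepted. Otherwise, Lemma 12(1) shows that with probability at least $1/2$ the set of labels with $\Phi(H(z))=1$ is non-empty. Apply Lemma 12(2) to this set. □

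**Corollary 14.** *Suppose that $Q_n$ can be constructed in time polynomial in $n$ and has at least $2^n$ vertices. Unless $\mathrm{NP}=\mathrm{RP}$, no projection algorithm is output-polynomial on the inputs whose projection is one of the $Q_n$.*

*Proof.* Run such an algorithm on the polytope of Theorem 13 for the time that it is allowed if the projection is $Q_n$. Declare $\Phi$ satisfiable unless it returns $Q_n$, and repeat $O(m)$ times. □

The device in this proof, running an algorithm *with a clock*, is used repeatedly below.

## 7 Complexity Analysis

We begin with the problem of checking a proposed projection, and then turn to computing one.

### 7.1 Verification of a Projection

**Definition 15.** *(Test) Let $\dim Q\ge2$. A* test *for $Q$ is a circuit that reads a polytope $P$ of size at most $S$. It must accept if $\pi_d(P)=Q$, and reject if $\pi_d(P)$ is $Q$ with one vertex cut off by one new facet. The least size of a test is $T(Q,S)$.*

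A test may depend on $Q$ in any way, so arbitrary preprocessing of $Q$ is allowed. Checking each vertex for membership in $\pi_d(P)$ gives $T(Q,S)\le N(Q)(LS)^{O(1)}$.

We say that a family of halfspace descriptions has *small tests* if $T(Q,S)\le(LS)^{O(1)}$ for its members of dimension at least two. It has *few vertices* if $N(Q)\le L^{O(1)}$. A family with few vertices has small tests, and Theorem 16 settles the converse.

**Theorem 16.** *Hypothesis C holds if and only if every family with small tests has few vertices.*

*Proof.* Assume Hypothesis C and consider a family with small tests. Take a member $Q$ of dimension at least two and let $n=\lfloor\log N(Q)\rfloor$. Apply Theorem 13 to a circuit $\Phi$ of size at most $s$, and run the test on the result. The test never rejects if $\Phi$ is unsatisfiable. It rejects with probability at least $1/(16m)$ otherwise.

There are $2^{O(s\log s)}$ circuits $\Phi$. After $O(ms\log s)$ repetitions, a single choice of the random bits is therefore correct for all of them, as in [2]. Hence, for a constant $a$ that depends only on the family,

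$$\mathrm{SAT}(n,s)\le(Ls)^a\qquad\text{for all }s\ge n. \tag{6}$$

By Hypothesis C, either $n$ is bounded by a constant or $2^{\delta n}<L^a$. Since $N(Q)<2^{n+1}$, the family has few vertices.

Now assume that Hypothesis C fails. Then there are a constant $a$ and integers $n_j\to\infty$ with $\mathrm{SAT}(n_j,s)\le2^{n_j/j}s^a$ for all $s\ge n_j$. Let $Q_j$ be the product of $[0,1]^{n_j}$ with a standard simplex of dimension $\lceil2^{n_j/j}\rceil$. Its size satisfies $2^{n_j/j}\le L_j\le2^{o(n_j)}$, so this family does not have few vertices.

Given $P$, form a circuit that reads a vertex of the cube, pairs it with each vertex of the simplex in turn, and accepts if one of these points lies outside $\pi_d(P)$. It has $n_j$ inputs and size $(L_jS)^{O(1)}$. Deciding its satisfiability gives a test of size $2^{n_j/j}(L_jS)^{O(1)}=(L_jS)^{O(1)}$. □

**Remark 17.** *The polytope $Q$ is control invariant for the system $x^+=2x-u_1$ with inputs $(u_1,u_2)\in P$ if and only if $2Q\subseteq Q+\pi_d(P)$. Comparing support functions, this means $Q\subseteq\pi_d(P)$. Under Hypothesis C, control invariance of the members of a family can therefore be verified by polynomial-size circuits only when the vertex condition of Gutman and Cwikel [14] already has polynomial size. The worst-case hardness of this problem was shown in [27].*

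### 7.2 Classes of Output Polytopes

A verification procedure does more than bound the number of vertices, since truncation allows it to find them.

**Lemma 18.** *Assume Hypothesis C, and let $\mathcal F$ be a family of halfspace descriptions. Suppose that a polynomial-time procedure reads $Q$ and a polytope $P$ with $\pi_d(P)\subseteq Q$, and accepts only if $\pi_d(P)=Q$. Suppose also that, for descriptions in $\mathcal F$, it accepts whenever equality holds. Then some vertex enumeration algorithm runs on $\mathcal F$ in time polynomial in $L$.*

*Proof.* Points and segments are handled by linear programming, so let $\dim Q\ge2$. The procedure provides small tests, and by Theorem 16 the family has few vertices.

For a binary string $p$, apply Theorem 9 to the circuit that accepts the labels beginning with $p$, and run the procedure. Search the binary tree of prefixes, abandoning $p$ when the procedure accepts. A prefix of a vertex label is never abandoned. At depth $m$, use linear algebra to check whether the string is a label and to recover its vertex.

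This algorithm is correct for every $Q$. On $\mathcal F$ it retains only prefixes of labels, and so it makes at most $2mN(Q)+1$ calls. □

**Theorem 19.** *(Classification) Assume Hypothesis C, and let $\mathcal Q$ be a class of polytopes that is closed under taking non-empty faces. The following are equivalent.*

1. *Some projection algorithm is output-polynomial on the inputs with $\pi_d(P)\in\mathcal Q$.*
2. *Some vertex enumeration algorithm runs, on all descriptions of members of $\mathcal Q$, in time polynomial in the size of the description alone.*

*The implication from 1 to 2 does not need closure under faces. The implication from 2 to 1 does not need Hypothesis C.*

*Proof.* Assume the first statement. Given $Q$ and $P$, run the projection algorithm with a clock set for an output of at most $m$ facets, and accept if it returns $Q$. Lemma 18 gives the second statement.

Assume the second statement and write $Q=\pi_d(P)$. By Lemma 4, it suffices to implement the escape oracle. Say that a non-empty face $F$ of $O$ *passes* if vertex enumeration on $F$ finishes within its polynomial time bound and every vertex found lies in $Q$.

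A face that passes is contained in $Q$. Conversely, a face of $O$ that is contained in $Q$ is a face of $Q$, because $Q\subseteq O$. If $Q\in\mathcal Q$, then such a face belongs to $\mathcal Q$ and passes.

If $O$ passes, report $O=Q$. Otherwise move to a facet that does not pass, and repeat. A polytope of positive dimension is the convex hull of its facets. For $Q\in\mathcal Q$, the descent therefore reaches a vertex of $O$ outside $Q$ in at most $d$ steps, each of polynomial cost. If the descent does not produce such a vertex, then $Q\notin\mathcal Q$, and we compute the projection by Fourier elimination instead. □

### 7.3 Classes of Projection Cones

We now restrict the matrix $D$ in place of the output. Assume that $k\ge1$ and that $Dy\le0$ only for $y=0$, as boundedness of $P$ requires. The extreme rays of the projection cone correspond to the vertices of

$$W(D)\triangleq\{\lambda\ge0\mid D^T\lambda=0,\ \mathbf 1^T\lambda=1\}.$$

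Block elimination lists these vertices and forms the inequalities $\lambda^TCx\le\lambda^Tb$. Lemma 20 turns a containment question about $W(D)$ into a projection problem with matrix $D$.

**Lemma 20.** *Let $\Psi$ be a matrix and let $R=\{\zeta\mid\exists\mu,\ A\zeta+B\mu\le\gamma\}$. Define*

$$X\triangleq\{x\ge0\mid B^Tx=0,\ \mathbf 1^Tx\le1\},\qquad C\triangleq(A\Psi-\gamma\mathbf 1^T)^T.$$

*The polytope $\{(x,y)\mid x\in X,\ Cx+Dy\le0\}$ projects onto $X$ if and only if $\Psi W(D)\subseteq R$.*

*Proof.* By Farkas' lemma, the projection is $X$ if and only if $\lambda^TCx\le0$ for all $x\in X$ and $\lambda\in W(D)$. Now $\lambda^TCx=x^T(A\Psi\lambda-\gamma)$. By Farkas' lemma again, this is non-positive for all $x\in X$ exactly when $\Psi\lambda\in R$. □

**Theorem 21.** *Assume Hypothesis C, and let $\mathcal D$ be any class of matrices as above. Consider the inputs*

$$\{(x,y)\mid x\in X,\ Cx+Dy\le b\},\qquad D\in\mathcal D,$$

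*where $C$, $b$ and the polytope $X$ are arbitrary. Some projection algorithm is output-polynomial on these inputs if and only if the vertices of $W(D)$ can be listed in time polynomial in the size of $D$ for all $D\in\mathcal D$.*

*Proof.* If the vertices can be listed, then block elimination followed by redundancy removal takes polynomial time.

Conversely, suppose that we are given $W(D)$ and a projection $R\subseteq W(D)$. Apply Lemma 20 with $\Psi=I$, run the projection algorithm with a clock, and accept if it returns $X$. Reject descriptions that are not of the form $W(D)$. Acceptance implies $R=W(D)$, and for $D\in\mathcal D$ the converse holds. Lemma 18 completes the proof. □

### 7.4 Fixed Dimension

For fixed $d$, let $e(d)$ be the infimum of all $e$ such that $\pi_d(P)$ can be computed in time $n_f^{\,e}S^{O(1)}$. For fixed $k$, let $e'(k)$ be the infimum of all $e$ such that it can be computed in time $q^e(d+n_f+\beta)^{O(1)}$. The polynomial factors in these two definitions may depend on the fixed parameter and on $e$. The next theorem needs no hypothesis.

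**Theorem 22.** *For all $d\ge2$ and $k\ge1$,*

$$\sigma\lfloor d/2\rfloor\le e(d)\le\lfloor d/2\rfloor,\qquad \sigma(k+1)\le e'(k)\le k+1,$$

*and*

$$\lim_{d\to\infty}\frac{e(d)}{\lfloor d/2\rfloor}=\lim_{k\to\infty}\frac{e'(k)}{k+1}=\sigma.$$

*Furthermore, projection can be performed in time $f(d)(S+n_f)^{O(1)}$, with $f$ computable and an absolute exponent, if and only if $\mathrm{FPT}=\mathrm{W[P]}$. The same holds with $f(k)$ in place of $f(d)$.*

*Proof.* Write $h\triangleq\lfloor d/2\rfloor$.

*Upper bounds.* Use the recursive scheme of ESP [16]: find one facet, list its facets recursively, and cross each ridge by linear programming. Faces are stored by their equality sets in $P$, and each facet is expanded once per call. The work is $S^{O(1)}$ for each chain of faces that descends from $\pi_d(P)$ one dimension at a time. Every such chain extends to a complete flag. Cyclic polytopes maximise flag numbers for a given dimension and vertex count [8], so by polarity there are $O(n_f^h)$ chains. Hence $e(d)\le h$.

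For fixed $k$, each vertex $\lambda$ of $W(D)$ is determined by its support, which has at most $k+1$ elements. The escape oracle can try all supports, as in [21], and maximise $\lambda^T(Cx-b)$ over $O$. Lemma 4 and Proposition 3 give $e'(k)\le k+1$.

*Lower bound for $d$.* Let $\Phi$ have size $s$ and $n\le ht$ inputs, where $t\ge2$. Appendix A gives a polytope $K_t$ whose $2^t$ vertices are indexed by signs that can be read from their labels. An affine map sends them bijectively to the vertices of a polygon. Let

$$K\triangleq K_t^h\times[0,1]^{d-2h},$$

and let $\phi:K\to\mathbb R^d$ be the product map. Then $\phi$ is a bijection on vertices, and $\phi(K)$ has at most $h2^t+2$ facets. The fibre over a vertex of $\phi(K)$ is a face of $K$ with one vertex, so it is a single point.

Let $\Gamma$ apply $\Phi$ to the signs. By Theorem 9, $\phi(K^\Gamma)$ is the projection of a polytope of size polynomial in $s+ht$. It equals $\phi(K)$ if and only if $\Phi$ is unsatisfiable. Run a projection algorithm with a clock set for $h2^t+2$ facets, and check each returned constraint for validity on $\phi(K)$ by a linear program over $K$.

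With $t=\max\{2,\lceil n/h\rceil\}$, an algorithm of exponent $e$ decides satisfiability in time $2^{en/h}s^{O(1)}$. Therefore $e\ge\sigma h$. With $h=\kappa$ and $t=\max\{2,\lceil\log s\rceil\}$, an algorithm that is fixed-parameter tractable in $d$ meets the condition of Proposition 6.

*Lower bound for $k$.* Let $n\le(k+1)t$. Index the rows of $D$ by pairs $(j,\omega)$ with $0\le j\le k$ and $\omega\in\{0,1\}^t$. Row $(j,\omega)$ is the $j$th unit vector if $j\ge1$, and $-\mathbf 1^T$ if $j=0$. Then $W(D)$ consists of the non-negative vectors with total weight $1/(k+1)$ in each block $j$. The map

$$\Psi\lambda\triangleq\Big((k+1)\sum_\omega\lambda_{j,\omega}\,\omega\Big)_{j=0}^k$$

sends $W(D)$ onto the cube $[0,1]^{(k+1)t}$.

Let $R$ be this cube truncated at the vertices that satisfy $\Phi$, and apply Lemma 20. The projection is $X$ if and only if $\Phi$ is unsatisfiable. The size of $X$ and the numbers $d$ and $\beta$ are polynomial in $s+kt$, and there are $(k+1)2^t$ further rows. Any algorithm has $e\ge1$, since it must read its input, so its time bound covers the construction. With a clock, the choice $t=\lceil n/(k+1)\rceil$ gives $e\ge\sigma(k+1)$. The choice $k=\kappa$, $t=\lceil\log s\rceil$ gives the parameterised implication.

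*Projection from satisfiability.* Let $O$ have $m\le n_f+4d$ inequalities. Appendix B gives a circuit with $h\lceil\log(m+1)\rceil+1$ inputs whose outputs include all vertices of $O$. Append a check that the output lies in $O\setminus\pi_d(P)$. Alternatively, use $(k+1)\lceil\log q\rceil$ inputs to name the support of a vertex $\lambda$ of $W(D)$, and check whether $\lambda^T(Cx-b)$ is positive somewhere on $O$.

Both circuits have size $(S+n_f)^{O(1)}$ with an absolute exponent, and each is satisfiable exactly when $O\ne\pi_d(P)$. Fixing their inputs one at a time with a satisfiability algorithm implements the escape oracle. For every $c>\sigma$, Lemma 4 now gives

$$e(d)\le ch+a_c,\qquad e'(k)\le c(k+1)+a_c,$$

where $a_c$ depends only on $c$. Together with the lower bounds, this proves the two limits. If $\mathrm{FPT}=\mathrm{W[P]}$, the same circuits and Proposition 6 give the two parameterised algorithms. □

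In particular, if $\sigma=1$, then the exponents $\lfloor d/2\rfloor$ and $k+1$ are exact for every $d\ge2$ and $k\ge1$.

## 8 Verification to a Tolerance

The cuts in Theorem 9 may be exponentially shallow, and a numerical method could ignore them. This section shows that a dichotomy persists when only errors larger than a tolerance have to be detected.

Let $Q$ lie in the Euclidean unit ball, and let $1/\tau$ be a positive integer. Write $N_\tau(Q)$ for the least number of vertices of $Q$ whose convex hull is within Hausdorff distance $\tau$ of $Q$. A *$\tau$-test* is a circuit that reads $P$, accepts if $\pi_d(P)=Q$, and rejects if some point of $Q$ is farther than $\tau$ from $\pi_d(P)$.

**Theorem 23.** *Assume Hypothesis F. A family of polytopes in unit balls has $\tau$-tests of size $(LS/\tau)^{O(1)}$ for all $S$ and $\tau$ if and only if $N_\tau(Q)\le(L/\tau)^{O(1)}$ for all its members and all $\tau$.*

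*Proof.* Checking $N_\tau(Q)$ suitable vertices for membership gives a $\tau$-test, which proves sufficiency. For necessity, fix $Q$ and $\tau$. We first select vertices whose labels can be read stably.

Call a vertex $v$ *round* if it maximises $\|x\|^2+(2/\tau)c^Tx$ over $Q$ for some unit vector $c$. This is the classical farthest-point construction of exposed points. Each $c$ has such a vertex, and $c^Tx\le c^Tv+\tau/2$ on $Q$. The hull of the round vertices is therefore within $\tau/2$ of $Q$. Optimality of $v$ also gives

$$\|x-v\|^2\le\rho_v(x)\triangleq(2c/\tau+2v)^T(v-x)\le\frac4\tau\|x-v\|\qquad\text{for }x\in Q. \tag{7}$$

Let $V$ be a maximal set of round vertices at mutual distance greater than $\tau/2$. Its hull is within $\tau$ of $Q$, so $|V|\ge N_\tau(Q)$.

Put $\eta\triangleq\tau/(2d)$ and $\mu\triangleq\eta/(4d)$. Consider the $2d$ grids $\eta(\mathbb Z+j/(2d))$, where $0\le j<2d$. A real number is at distance less than $\mu$ from at most one of them. By averaging, there are one grid and a set $V'\subseteq V$ with $|V'|\ge|V|/2$ such that every coordinate of every $v\in V'$ is at least $\mu$ from that grid.

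For each coordinate $i$ and each grid point $\theta\in[-1,1]$, let the bit $z_{i\theta}(v)$ record whether $v_i>\theta$. There are $O(d^2/\tau)$ such bits. Two members of $V'$ differ by more than $\eta$ in some coordinate, so they have different bit vectors.

We now replace the label constraints. Require $x\in Q$, and for each pair $(i,\theta)$ introduce $z=z_{i\theta}\in[0,1]$ and vectors $x',x''$ with

$$x=x'+x'',\quad Gx'\le zg,\quad Gx''\le(1-z)g,\quad x_i'\ge z\theta,\quad x_i''\le(1-z)\theta. \tag{8}$$

Every $x\in Q$ has a solution in which all the $z_{i\theta}$ are Boolean. Any solution of (8) writes $x$ as a convex combination of points of $Q$ on the two sides of the threshold. For $v\in V'$, the point on the side opposite to $v$ has weight $|z_{i\theta}-z_{i\theta}(v)|$. If this weight is positive, the point is at least $\mu$ from $v$. Since $\rho_v$ is affine and non-negative on $Q$, (7) gives

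$$\mu^2|z_{i\theta}-z_{i\theta}(v)|\le\rho_v(x)\le\frac4\tau\|x-v\|. \tag{9}$$

Let $\Phi$ be a formula of size at most $s$ with $n=\lfloor\log|V'|\rfloor$ inputs, and let $H$ be a random affine map from the bit vectors to $\mathbb F_2^n$. By formula balancing [23], $\Phi\circ H$ has a circuit of polynomial size and depth $p=O(\log(Ls/\tau))$. Let $P$ be defined by (8), the gate constraints of this circuit and the equation $u=0$.

If $\Phi$ is unsatisfiable, then $\pi_d(P)=Q$. In particular, an infeasible system shows at once that $\Phi$ is satisfiable. If $\Phi$ is satisfiable, then by Lemma 12(1) the circuit accepts the bit vector of some $v\in V'$ with probability at least $1/2$. In that event, Lemma 11 and (9) give

$$1\le2^p\,\frac4{\tau\mu^2}\,\|x-v\|\qquad\text{for all }x\in\pi_d(P).$$

Thus $v$ is farther than $\tau'$ from $\pi_d(P)$, for a tolerance with $1/\tau'=(Ls/\tau)^{O(1)}$.

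Apply a $\tau'$-test, repeat, and fix the random bits as in Theorem 16. This decides satisfiability of $\Phi$ with a circuit of size $(Ls/\tau)^a$ for every $s\ge n$, where $a$ depends only on the family. Hypothesis F gives $2^n\le(L/\tau)^{O(1)}$. Since $N_\tau(Q)<2^{n+2}$, the proof is complete. □

## 9 Conclusion

A projection of polynomial size can cut off any set of vertices that a small circuit can recognise, whatever the polytope. Under Hypothesis C, it follows that restricting the shape of the output never permits output-polynomial projection unless the vertices could have been listed anyway. In fixed dimension, improving the exponent $d/2$ by a constant factor for large $d$ is equivalent to an exponential improvement for circuit satisfiability.

These results allow arbitrary descriptions $P$ of the prescribed output, or arbitrary constraints on the retained variables. They do not exclude fast algorithms under assumptions on how $P$ lies over its projection. The non-degeneracy condition of [16] is an assumption of this kind, and the classification explains why a condition on the output alone could not have replaced it.

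## A Polygons with Short Descriptions

This appendix gives the folding construction used in Theorem 22. The idea is due to Ben-Tal and Nemirovski [7], and a version for the parabola appears in [9]. Set $\alpha_0=0$ and define

$$K_t\triangleq\{\alpha\in\mathbb R^t\mid |\alpha_i|\le\alpha_{i-1}+2^{i-1},\ i=1,\dots,t\}.$$

By induction $|\alpha_i|\le2^i-1$, so every right side is at least one. The two inequalities with the same index are therefore never active together. It follows that the vertices are the $2^t$ points with $\alpha_i=\pm(\alpha_{i-1}+2^{i-1})$, and that the label of a vertex records its signs.

At a vertex, $\alpha_{i-1}=|\alpha_i|-2^{i-1}$, so $\alpha_t$ determines the vertex. Also $\alpha_i^2=\alpha_{i-1}^2+2^i\alpha_{i-1}+4^{i-1}$. Hence the affine map

$$\alpha\longmapsto\Big(\alpha_t,\ \sum_{i=1}^t\big(2^i\alpha_{i-1}+4^{i-1}\big)\Big)$$

sends the vertices of $K_t$ to $2^t$ distinct points $(\alpha_t,\alpha_t^2)$ on a parabola. These points are the vertices of the image polygon.

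## B Indexing the Vertices of a Polytope

The following is an algorithmic reading of Seidel's proof of the asymptotic upper bound theorem [22]. Let $O=\{x\in\mathbb R^d\mid Gx\le g\}$ have $m$ rows. Add $(\eta,\eta^2,\dots,\eta^m)$ to $g$, where $\eta>0$ is a sufficiently small rational computed in polynomial time. This standard lexicographic perturbation gives a simple $d$-polytope $\widetilde O$ with exactly $d$ active rows at each vertex. Every feasible basis of $\widetilde O$ is feasible for $O$. Every vertex $v$ of $O$ arises from such a basis, as is seen by optimising over $\widetilde O$ a linear function that exposes $v$ in $O$.

Order points lexicographically. At a vertex of $\widetilde O$, either at most $h=\lfloor d/2\rfloor$ edges descend or at most $h$ edges ascend. In the first case the vertex is the minimum of the face spanned by its ascending edges, and this face is defined by at most $h$ equalities. In the second case it is the maximum of a face defined by at most $h$ equalities.

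A list of at most $h$ row indices and one further bit therefore determines the vertex by linear programming. Its basis then gives a vertex of $O$. The procedure takes polynomial time, so it can be converted into a polynomial-size circuit with $h\lceil\log(m+1)\rceil+1$ inputs.
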